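# One triangulation for all labels: exact learning of firmly nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firmly nonexpansive denoiser can be learned by triangulating the convex hull of the training inputs and minimizing the empirical risk over maps that are affine on each simplex. This discretization is known to be accurate in the limit of mesh refinement. We prove that no limit is needed. For finitely many points of $\mathbb R^d$ in general position, there is one triangulation on which *every* nonexpansive map from these points into *any* Hilbert space has a nonexpansive piecewise affine extension. Conversely, if the points are not in general position, no finite-dimensional space of maps has this extension property. This strengthens Kirszbraun's theorem for finite sets in general position and determines when a linear representer theorem holds for learning firmly nonexpansive operators.

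**Key words.** Firmly nonexpansive operators, Plug-and-Play methods, Kirszbraun's theorem, simplicial partitions, representer theorems.

**AMS subject classifications.** 47H09, 54C20, 52B70, 65K10.

## 1. Introduction

Plug-and-Play methods solve an inverse problem by a splitting algorithm in which a denoiser $T$ takes the place of a proximal map [16]. The usual convergence theory remains available when $T$ is firmly nonexpansive [13], that is, when $T=\frac12(\mathrm{Id}+N)$ for some $N$ in the set $\mathcal N$ of nonexpansive operators on $\mathbb R^d$. Learning such a denoiser from inputs $x_i$ and labels $\bar y_i$ leads to the infinite-dimensional problem
$$
\min_{N\in\mathcal N}\ \frac1n\sum_{i=1}^n|N(x_i)-\bar y_i|^2. \tag{DP}
$$

Bredies, Chirinos-Rodríguez and Naldi [4] discretize (DP) by fixing a triangulation $\mathfrak T$ of $\Omega=\operatorname{conv}\{x_1,\dots,x_n\}$. They minimize over the nonexpansive maps that are affine on its simplices, extended to $\mathbb R^d$ through the projection onto $\Omega$. This is a finite convex program, denoted by (PAP). They prove that its minimizers converge, up to subsequences, to minimizers of (DP) along strongly regular refinements. At any finite stage, their result leaves room for a discretization error.

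Kernel methods have no such error. Their representer theorem gives a finite-dimensional space, determined by the inputs alone, that contains a minimizer for every choice of labels [15]. We ask whether this holds for (DP), and whether the space can be the one used in [4].

This is a question about extensions. By Kirszbraun's theorem [9], nonexpansive data $x_i\mapsto y_i$ extend nonexpansively. The closest earlier result is Brehm's theorem [6], which provides a piecewise isometric extension; see also [1]. Its creases move with the values $y_i$, which are the unknowns in (DP). The explicit extensions in [2, 3] also depend nonlinearly on these values. The representer theorem in [5] concerns extreme points over a finite metric space and does not provide extensions. The recent universality theorems for 1-Lipschitz networks [8, 12] concern approximation by networks of growing size. A single triangulation serving a continuum of isometric embedding problems was found for flat tori in [10], but we know of no such result for Lipschitz extension.

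For scalar values the question is easy. Modulo constants, the admissible values form a polytope, and it suffices to overlay one triangulation for each vertex. For vector values this argument fails. The pairs with $|y_i-y_j|=|x_i-x_j|$ form a linkage, and its flexes produce a continuum of extreme points. Approximation alone also fails, since an arbitrarily small error can violate a constraint that holds with equality.

### Contributions

- We prove that a triangulation valid for all nonexpansive data, with values in any Hilbert space, exists whenever the inputs are in general position (Theorem 3.1).
- We prove that general position is necessary, even if piecewise affine maps are replaced by an arbitrary finite-dimensional space.
- We deduce that, under the sampling assumption of [4], there is almost surely a mesh on which (PAP) solves (DP) exactly for all labels (Corollary 4.1).
- We show that such a mesh can require $(n/d^2)^{d^2}$ vertices (Proposition 4.2). Our existence proof uses compactness and gives no upper bound on its size.

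## 2. Preliminaries

### 2.1. Notation and definitions

Let $P=\{x_1,\dots,x_n\}$ be a set of distinct points that affinely spans $\mathbb R^d$, and let $\Omega=\operatorname{conv}P$. For an index set $F$ we write $\operatorname{conv}F=\operatorname{conv}\{x_i:i\in F\}$. The set $P$ is in *general position* if no $d+1$ of its points lie in a hyperplane.

Triangulations are finite and face-to-face, and they may have vertices outside $P$. Piecewise affine maps are always continuous. We use the following standard facts [14]. Piecewise affine maps on compact polyhedra are closed under composition and have polyhedral images. A map whose graph is a compact polyhedron is piecewise affine. Finitely many triangulations, subpolyhedra and piecewise affine maps admit a common compatible triangulation.

**Definition 2.1.** A triangulation of $\Omega$ is *exact* for $P$ if every nonexpansive map from $P$ into a real Hilbert space has a nonexpansive extension to $\Omega$ that is affine on each simplex.

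Exactness is preserved by refinement, so we may always take $P$ to be among the vertices. By translation and orthogonal projection, it suffices to consider the compact set
$$
\mathcal Y=\{y\in(\mathbb R^n)^n:\ y_1=0,\ D_{ij}\ge0\text{ for all }i,j\},\qquad D_{ij}:=|x_i-x_j|^2-|y_i-y_j|^2 .
$$
Write $X\xi=\sum_i\xi_ix_i$ and $Y\xi=\sum_i\xi_iy_i$. If the entries of $\xi$ and of $\xi'$ sum to zero, then
$$
\langle Y\xi,Y\xi'\rangle-\langle X\xi,X\xi'\rangle=\tfrac12\sum_{i,j}D_{ij}\xi_i\xi_j'. \tag{2.1}
$$
This identity underlies the classical proof of Kirszbraun's theorem. A *dependence* is a vector $\xi$ with $\sum_i\xi_i=0$ and $X\xi=0$.

For a piecewise affine map $M$, let $\partial M=\partial_eM$ denote its one-sided derivative in a direction $e$ pointing into its domain, and put
$$
q_M(e)=|e|^2-|\partial_eM|^2 .
$$
On a simplex where $M$ is affine, $q_M$ is a quadratic form. On $\Omega$, the map $M$ is nonexpansive exactly when $q_M\ge0$.

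### 2.2. Scales and cells

In the rest of this section $P$ is in general position, and $\mathcal U$ is an ultrafilter on $\mathcal Y$. Statements involving $y$ are asserted for all $y$ in some member of $\mathcal U$. Limits and the symbols $O,o,\lesssim,\asymp$ refer to $\mathcal U$ and are uniform in points and directions. Thus bounded quantities converge, and any two nonnegative quantities $f,f'$ satisfy $f=O(f')$ or $f'=o(f)$. We write $y^0=\lim y$ and $Y^0=\lim Y$.

An object is *fixed* if it does not depend on $y$. A map depending on $y$ is *meshed* if it is affine on the simplices of a fixed triangulation.

Sorting the $D_{ij}$ by order of magnitude gives scales
$$
\varepsilon_0=1,\qquad \varepsilon_1,\dots,\varepsilon_L>0,\qquad\varepsilon_{L+1}=0,\qquad \varepsilon_{l+1}=o(\varepsilon_l),
$$
such that each $D_{ij}\asymp\varepsilon_l$ for some $l$.

An *$l$-clique* is an index set on which all $D_{ij}=O(\varepsilon_l)$. An *$l$-representation* of $z$ is a probability vector $\lambda$, supported on an $l$-clique, with $X\lambda=z$. Let $K_l$ be the polyhedron of points that have one, so that
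$$
\Omega=K_0\supset K_1\supset\dots\supset K_{L+1}\supset P .
$$
For $z\in K_l$, let $F_l(z)$ be the union of the supports of its $l$-representations. We call these sets *$l$-cells*. A cell is *flat* if it has at most $d$ elements and *solid* otherwise. By general position, flat cells are affinely independent and solid cells span $\mathbb R^d$.

The next lemma is an asymptotic version of the familiar structure of the sets on which a nonexpansive map is isometric; compare [7].

**Lemma 2.2.** Let $F=F_l(z)$.

1. $F$ is an $l$-clique, $z$ lies in the relative interior of $\operatorname{conv}F$, and $F_l=F$ throughout this relative interior.
2. If $F$ is flat, then $z$ has only one $l$-representation.
3. If $z'$ lies in the relative boundary of $\operatorname{conv}F$, then $F_l(z')$ is flat and contained in $F$. In particular, nonempty subsets of flat cells are flat cells.

*Proof.* For two $l$-representations $\lambda,\lambda'$ of $z$, (2.1) gives
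$$
0\le|Y(\lambda-\lambda')|^2=-\sum_{i,j}D_{ij}\lambda_i\lambda'_j+O(\varepsilon_l).
$$
Hence $F$ is an $l$-clique, and averaging gives a representation with support $F$. Now let $z'$ be another point of the relative interior. Each of $z,z'$ is a convex combination of the other, with positive weight, and a point of $\operatorname{conv}F$. This proves part 1. Part 2 follows from affine independence.

In part 3, if $F_l(z')$ were solid, the interior of its convex hull would meet the relative interior of $\operatorname{conv}F$. Part 1 would give $F_l(z')=F$, which is impossible at a boundary point. So $F_l(z')$ is flat, and part 2 gives the inclusion. ∎

The convex hulls of the $l$-cells therefore form a polyhedral complex. On its flat cells we define the meshed map $A_l(z)=Y\lambda$, where $\lambda$ is the unique $l$-representation of $z$.

### 2.3. Inward directions

Let $l\ge1$, let $F$ be a flat $l$-cell, and put $i=\min F$. Define
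$$
\sigma_k=\varepsilon_{l-1}+\max_{j\in F}D_{jk},\qquad 
\|v\|_{F,l}^2=|v|^2+\sum_{k=1}^n\frac{\langle v,y_k-y_i\rangle^2}{\sigma_k}.
$$
We use three elementary estimates:
$$
\|v\|_{F,l}^2\lesssim |v|^2/\varepsilon_{l-1}, \tag{2.2}
$$
$$
\|v\|_{F,l}\lesssim\|v\|_{G,l'}\quad\text{if }G\subset F\text{ is a flat }l'\text{-cell and }l'\ge l, \tag{2.3}
$$
$$
|\langle v,y_j-y_k\rangle|\lesssim\sqrt{\varepsilon_{l-1}}\,\|v\|_{F,l}\quad\text{if }F\cup\{j,k\}\text{ is an }(l-1)\text{-clique}. \tag{2.4}
$$
For (2.3), split $y_k-y_i$ at $y_{\min G}$. The weights of $k$ and of $i$ for $G$ are both $O(\sigma_k)$.

For $1\le l\le L$, call a vector $w=w(y)$ *light for $F$* if $\varepsilon_l\|w\|_{F,l}^2\to0$. Bounded vectors are light by (2.2). Let $F^+$ be the set of indices $k$ such that $F\cup\{k\}$ is an $l$-clique.

**Lemma 2.3.** There is a vector $w$, light for $F$, such that $\langle w,y_k-y_i\rangle$ vanishes for $k\in F$ and has a finite positive limit for $k\in F^+\setminus F$.

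*Proof.* Write $\varepsilon=\varepsilon_l$ and $J=F^+\setminus F$, and assume $J\neq\emptyset$. Give $V=\{y_j-y_i:j\in F\}^\perp$ the Hilbert norm $\sqrt\varepsilon\,\|\cdot\|_{F,l}$. Define $\Lambda:V\to\mathbb R^J$ by $(\Lambda w)_k=\langle w,y_k-y_i\rangle$.

Choose an orthonormal eigenbasis of $\Lambda\Lambda^*$. The eigenvectors whose eigenvalues tend to infinity are images of light vectors. It is therefore enough to show that the span $E$ of their limits contains a vector with positive entries.

Suppose it does not. By Gordan's alternative there is a nonzero $p^0\ge0$ in $E^\perp$. It is the limit of vectors $p$ for which $\Lambda^*p$ is bounded in $V$. Writing out the inner product with $\Lambda^*p$, we find bounded $\tilde w,t\in\mathbb R^n$ such that
$$
\sum_{k\in J}p_k(y_k-y_i)-\sqrt\varepsilon\,\tilde w-\sum_kt_k\sqrt{\varepsilon/\sigma_k}\,(y_k-y_i)\in\operatorname{span}\{y_j-y_i:j\in F\}.
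$$
The coefficients in this span are bounded, because $(y_j^0)_{j\in F}$ is congruent to $(x_j)_{j\in F}$. We obtain a vector $\zeta\to\zeta^0$ with
$$
\sum_k\zeta_k=0,\qquad|Y\zeta|\lesssim\sqrt\varepsilon,\qquad\zeta^0|_J=p^0,\qquad|\zeta_k|\lesssim\sqrt{\varepsilon/\sigma_k}\to0\quad(k\notin F^+). \tag{2.5}
$$

Put $b=Y\zeta^0$, so that $b\to0$. By (2.1),
$$
|b|^2=|X\zeta^0|^2+\tfrac12\sum_{j,k\in J}p_j^0p_k^0D_{jk}+O(\varepsilon). \tag{2.6}
$$
Thus $\zeta^0$ is a nonzero dependence, and $Z=F\cup\operatorname{supp}p^0$ spans $\mathbb R^d$.

The set $Z$ is not an $l$-clique. Otherwise, adding a small positive multiple of $\zeta^0$ to the uniform distribution on $F$ would contradict Lemma 2.2(2). Hence $\omega:=\max_{j,k\in Z}D_{jk}\gtrsim\varepsilon_{l-1}$, and (2.6) gives $|b|^2\asymp\omega$.

We estimate $\beta_k=|\langle b,y_k-y_i\rangle|$. By (2.1),
$$
2\langle b,y_k-y_i\rangle=\sum_j\zeta_j^0(D_{jk}-D_{ji}).
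$$
It follows that $\beta_k\lesssim\omega$ for $k\in Z$, and that $\max_{j\in Z}D_{jk}\lesssim\beta_k+\sigma_k$ for every $k$.

Write $x_k$ as a fixed affine combination of the $x_j$, $j\in Z$. By (2.1), the squared distance from $y_k$ to the same combination of the $y_j$ is $O(\omega+\beta_k+\sigma_k)$. Therefore $\beta_k\lesssim\omega+\sqrt{\omega(\omega+\beta_k+\sigma_k)}$, which implies
$$
\beta_k\lesssim\omega+\sqrt{\omega\sigma_k}.
$$
In particular $\beta_k\lesssim\omega$ on $F^+$. Now (2.5) gives
$$
|b|^2\le|b|\,|Y\zeta|+\sum_k|\zeta_k-\zeta_k^0|\,\beta_k=O(\sqrt{\omega\varepsilon})+o(\omega)=o(\omega),
$$
a contradiction. ∎

## 3. Exact triangulations

### 3.1. The main result

**Theorem 3.1.** The following statements are equivalent.

(a) $P$ is in general position.

(b) There is a triangulation of $\Omega$ that is exact for $P$.

(c) There is a finite-dimensional vector space of maps $\Omega\to\mathbb R^d$ that contains a nonexpansive extension of every nonexpansive map $P\to\mathbb R^d$.

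Clearly (b) implies (c). We prove that (c) implies (a) in Section 3.5. The main implication follows from the next statement.

**Proposition 3.2.** In the setting of Section 2.2, for each $0\le l\le L+1$ there is a meshed map $M_l:K_l\to\mathbb R^n$ with $M_l(x_i)=y_i$ and $q_{M_l}\ge0$. For $l\ge1$ it can be chosen so that, within the convex hull of each flat $l$-cell $F$,
$$
\|\partial_e(M_l-A_l)\|_{F,l}^2\le o(1)\,q_{M_l}(e). \tag{3.1}
$$

*Proof that (a) implies (b).* For a triangulation $\mathfrak T$, let $\mathcal B(\mathfrak T)\subset\mathcal Y$ consist of the data with no nonexpansive extension that is affine on its simplices. Suppose no triangulation is exact. By common refinement, these sets have the finite intersection property, so some ultrafilter $\mathcal U$ contains them all. Proposition 3.2 with $l=0$ gives a triangulation for which the complement of $\mathcal B(\mathfrak T)$ also belongs to $\mathcal U$. This is a contradiction. ∎

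We prove Proposition 3.2 by descending induction. For $l=L+1$, set $M_l(z)=Y\lambda$ for any $l$-representation $\lambda$ of $z$. By Lemma 2.2 and (2.1), this map is well defined and isometric on each cell. It equals $A_l$ on flat cells.

In Sections 3.2–3.4 we fix $l\le L$, assume that $M_{l+1}$ is given, and put
$$
\varepsilon=\varepsilon_l,\qquad a_{ij}=\begin{cases}\lim D_{ij}/\varepsilon&\text{if }D_{ij}\asymp\varepsilon,\\0&\text{otherwise.}\end{cases}
$$
We first solve the problem to leading order in $\varepsilon$. In directions where this solution has slack, lower-order errors are harmless. In the remaining directions we remove them exactly.

### 3.2. An operator in barycentric coordinates

For $\lambda\in\mathbb R^n$ define
$$
\nu(\lambda)=\max\Big\{0,\ \max_k(-\lambda_k),\ \max_{a_{ij}>0}\min(\lambda_i,\lambda_j)\Big\},\qquad\theta_k(\lambda)=\min\big(\lambda_k,H\nu(\lambda)\big).
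$$
The constant $H>1$ is specified in (3.4). If $\lambda$ is supported on an $l$-clique, then $\{k:\lambda_k>\nu\}$ is an $(l+1)$-clique, and all other entries satisfy $|\lambda_k|\le\nu$. Moreover $\nu\circ\theta=\nu$, $\theta\circ\theta=\theta$ and $|\theta_k|\le H\nu$.

Call a function $f$ on $\mathbb R^n$ *transversal* if it is fixed, positively homogeneous and piecewise linear, and $f\circ\theta=f$. Such a function satisfies $|f|\lesssim\nu$ and $|\partial f|\lesssim|\partial\theta|$. For a transversal map $R:\mathbb R^n\to\mathbb R^n$ put
$$
S(\lambda,\xi)=\langle\xi,\partial_\xi R(\lambda)\rangle-\tfrac12\sum_{i,j}a_{ij}\xi_i\xi_j .
$$

**Lemma 3.3.** There is a transversal $R$ with $|R_k|\le(3+\sum_ja_{kj})\nu$ and the following properties.

- **(R1)** $S(\lambda,\xi)\ge c\,|\partial_\xi\theta(\lambda)|^2$ for some $c>0$.
- **(R2)** $R_k(\lambda)=\sum_ja_{kj}\lambda_j$ whenever $\lambda_k\ge H\nu(\lambda)>0$.

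*Proof.* For $0<\tau\le1/H$, set
$$
R_k=\sum_ja_{kj}\min(\lambda_k,\lambda_j)+\min(\lambda_k,0)+\tau(\theta_k-H\nu).
$$
Only (R1) needs checking. The one-sided derivative of a minimum equals the derivative of one of its arguments, so
$$
S=\sum_{i<j}a_{ij}\big(\partial\min(\lambda_i,\lambda_j)\big)^2+\sum_k\big(\partial\min(\lambda_k,0)\big)^2+\tau\sum_k\partial\theta_k\,(\partial\theta_k-H\partial\nu).
$$
The first two sums dominate a positive multiple of $(\partial\nu)^2$. The last term is at least $\frac\tau2\big(|\partial\theta|^2-nH^2(\partial\nu)^2\big)$. Take $\tau$ small. ∎

For $l\ge1$, the solutions on different cells must agree on common faces. We arrange this with a *displacement*, by which we mean a finite sum
$$
g(\lambda)=\sum_\alpha\gamma_\alpha(\lambda)w_\alpha .
$$
Each $\alpha$ is attached to a flat $l$-cell $F$, subject to three conditions:

- $\gamma_\alpha$ is transversal and vanishes unless $\lambda_j>0$ for all $j\in F$;
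- $w_\alpha$ is light for $F$;
- $h_{\alpha,k}:=\lim\langle w_\alpha,y_k-y_{\min F}\rangle$ is finite for $k\in F^+$.

Set $h_{\alpha,k}=0$ for $k\notin F^+$ and $h_k=\sum_\alpha\gamma_\alpha h_{\alpha,k}$. If $\lambda$ is supported on an $l$-clique $C$, only cells with $F\subset C\subset F^+$ contribute. Therefore
$$
\langle g(\lambda),y_j-y_k\rangle\to h_j(\lambda)-h_k(\lambda)\quad(j,k\in C),\qquad\sqrt\varepsilon\,|w_\alpha|\to0. \tag{3.2}
$$

**Lemma 3.4.** Let $l\ge1$. There are a transversal $R$ satisfying (R1) and (R2), and a displacement $g$, such that:

- **(R3)** If $\lambda\ge0$ is supported on a flat $l$-cell $F$, then $R_k(\lambda)+2h_k(\lambda)$ is independent of $k\in F^+$.

*Proof.* Start with the map of Lemma 3.3 and $g=0$, and treat the flat cells in order of increasing size. Let $F$ be the next cell and $i=\min F$.

Let $p(\lambda)$ have entries $\max(\theta_j(\lambda),0)$ for $j\in F$ and zero otherwise, and put $\varphi=\min_{j\in F}p_j$. For $k\in F^+$ define the transversal function
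$$
r_k=(R_k+2h_k-R_i-2h_i)\circ p .
$$
For nonnegative vectors supported on $F$, this is the error in (R3). It vanishes wherever $\varphi=0$, by (R3) for the proper subsets of $F$. Lipschitz continuity gives $|r_k|\lesssim\varphi$.

Choose fixed vectors $u_j$, $j\in F\setminus\{i\}$, biorthogonal to the vectors $y_j^0-y_i^0$. With $w$ from Lemma 2.3 and a large constant $t$, add
$$
t\varphi\,w-\tfrac12\sum_{j\in F\setminus\{i\}}r_ju_j
$$
to $g$. This replaces the errors $r_k$ by transversal functions $f_k$ that vanish wherever $\varphi=0$. They are zero for $k\in F$. They are nonnegative for $k\in F^+\setminus F$ once $t$ is large.

For each $k\in F^+\setminus F$, now subtract $(f_k-t'\theta_k)_+$ from $R_k$. This establishes (R3) on $F$. Neither modification changes anything at nonnegative vectors supported on an earlier cell.

Take $t'$ so large that $f_k\le t'H\nu$. The subtracted function then equals $(f_k-t'\lambda_k)_+$ and vanishes where $\lambda_k\ge H\nu$, so (R2) is preserved. It changes $S$ either by zero or by
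$$
\xi_k(t'\xi_k-\partial f_k)\ge-\frac{(\partial f_k)^2}{4t'} .
$$
Since $|\partial f_k|\lesssim|\partial\theta|$, property (R1) is preserved, with a smaller $c$, for large $t'$. ∎

For $l\ge1$ we use this $R$ and $g$. For $l=0$ we use the map of Lemma 3.3 and set $g=h=0$.

### 3.3. The solution to leading order

Let $K^\circ$ be the compact polyhedron obtained from $K_l$ by removing the interiors of the convex hulls of the solid $(l+1)$-cells.

If $l\ge1$, let $C$ be any $l$-cell. If $l=0$, let $C=\{1,\dots,n\}$. For $z\in\operatorname{conv}C$, consider the following system in the unknowns $(\lambda,\rho,u)$:
$$
\begin{gathered}
\operatorname{supp}\lambda\subset C,\qquad\sum_k\lambda_k=1,\qquad z=X\lambda+\rho,\\
R_k(\lambda)+2h_k(\lambda)+2\langle y_k^0,u\rangle-2\langle x_k,\rho\rangle\ \text{ is independent of }k\in C.
\end{gathered} \tag{3.3}
$$
For $l=0$ we require $u=0$. For $l\ge1$ we require $\rho=0$ and $u\in\operatorname{span}\{y_j^0-y_k^0:j,k\in C\}$. The entries of $\lambda$ may be negative.

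In both cases $(\rho,u)$ is a fixed linear function of $(R+2h)(\lambda)$, depending on $C$. By the bound in Lemma 3.3, $|\rho|\le c_1\nu$ with $c_1$ independent of $H$. Let $c_0$ be the least positive distance from a point of $P$ to a hyperplane spanned by points of $P$. We set
$$
H_0=1+\frac{n\operatorname{diam}P+c_1}{c_0},\qquad\eta=\frac1{n(n+1)H_0},\qquad H=n+1+\frac1\eta . \tag{3.4}
$$

**Lemma 3.5.** For $z\in K^\circ$, system (3.3) has a unique solution. It does not depend on $C$ and is a fixed piecewise affine function of $z$. The set $T=\{k:\lambda_k>H_0\nu\}$ is empty or a flat $(l+1)$-cell. On $K^\circ\cap K_{l+1}$ we have $\nu=0$, $\rho=0$ and $u=0$.

*Proof.* **Existence.** For $l=0$ let
$$
\mathcal A=\Big\{\lambda:\sum_k\lambda_k=1\Big\},\qquad \Phi(\lambda)=R(\lambda)+2X^\top(X\lambda-z).
$$
For $l\ge1$ let $\mathcal A$ be the affine space given by the first line of (3.3), and let $\Phi=R$.

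In both cases the system says that $\Phi(\lambda)$ is orthogonal to the directions $\xi$ of $\mathcal A$. For $l\ge1$ this uses two facts. First, $y^0$ is congruent to $x$ on $C$. Second, $\langle h,\xi\rangle=\lim\langle g,Y\xi\rangle=0$, since $|Y\xi|\lesssim\sqrt\varepsilon$.

By (2.1), the quantity $\langle\xi,\partial_\xi\Phi\rangle-S$ equals $|Y^0\xi|^2+|X\xi|^2$ if $l=0$, and $\lim|Y\xi|^2/\varepsilon$ if $l\ge1$. Integrating (R1) along a segment therefore gives
$$
\langle\Phi(\lambda)-\Phi(\lambda'),\lambda-\lambda'\rangle\ge c\,|\theta(\lambda)-\theta(\lambda')|^2\qquad(\lambda,\lambda'\in\mathcal A). \tag{3.5}
$$
On $\mathcal A$, the quantity $|\theta(\lambda)|\ge\max_k(-\lambda_k)$ grows linearly in $|\lambda|$. Thus $\Phi$ is continuous, monotone and coercive, and a solution exists by Brouwer's theorem; compare [11]. Taking a probability vector as $\lambda'$ in (3.5) shows that the solutions are bounded uniformly in $z$.

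**The set $T$.** Suppose that, for some solution, $T$ is nonempty and is not a flat $(l+1)$-cell. By Lemma 2.2, the barycenter of $T$ is interior to $\operatorname{conv}C'$ for a solid $(l+1)$-cell $C'$.

The $(l+1)$-clique $\{k:\lambda_k>\nu\}$ contains $T$. The relative interior of its convex hull thus meets the interior of $\operatorname{conv}C'$, so this clique is contained in $C'$.

Let $\psi$ be the inward signed distance from a facet hyperplane of $\operatorname{conv}C'$. Then $\psi(x_k)\ge c_0$ for some $k\in T$, and
$$
\psi(z)=\sum_k\lambda_k\psi(x_k)+\langle\nabla\psi,\rho\rangle>c_0H_0\nu-(n\operatorname{diam}P+c_1)\nu\ge0 .
$$
Hence $z$ is interior to $\operatorname{conv}C'$, contrary to $z\in K^\circ$.

**Uniqueness.** By (3.5), two solutions have the same $\theta$, and hence the same $\nu,\rho,u$. If $\nu=0$, both are $(l+1)$-representations of $z$, and they agree by Lemma 2.2(2). If $\nu>0$, their difference is a dependence supported on $\{k:\theta_k=H\nu\}\subset T$, so it vanishes.

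**Compatibility.** Let $l\ge1$, and let $z$ lie in the convex hull of a flat $l$-cell $F\subset C$. By (R3), its barycentric coordinates solve (3.3) with $u=0$. By Lemma 2.2(3), the solutions on different cells therefore agree. Their graph is a compact polyhedron, so they are piecewise affine. Finally, an $(l+1)$-representation of $z$ solves (3.3) with $\nu=0$, $\rho=0$ and $u=0$. ∎

From now on we regard functions of $\lambda$ as functions of $z\in K^\circ$. Note that $|\partial\rho|+|\partial u|\lesssim|\partial\theta|$. Define the meshed map
$$
N_0=Y\lambda+\varepsilon(g+u).
$$

On a simplex of a compatible triangulation, put $\xi=\partial_e\lambda$, so that $e=X\xi+\partial\rho$. Using (2.1), (3.2) and the derivative of (3.3), we obtain
$$
\begin{aligned}
Q(e):=\lim\frac{q_{N_0}(e)}\varepsilon
&=-\tfrac12\sum_{i,j}a_{ij}\xi_i\xi_j+2\langle X\xi,\partial\rho\rangle+|\partial\rho|^2-2\langle\xi,\partial h\rangle-2\langle Y^0\xi,\partial u\rangle\\
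&=S(\lambda,\xi)+|\partial\rho|^2\ \ge\ c\,|\partial\theta|^2 .
\end{aligned} \tag{3.6}
$$

Where $\nu\ge\eta$, we have $\lambda_k\le1+n\nu\le H\nu$, so $\theta=\lambda$ and $Q$ is positive definite. It remains to treat the polyhedron
$$
U=\{z\in K^\circ:\nu\le\eta\}.
$$

### 3.4. The exact correction

We first map $U$ into the flat cells of the finer complex. Put
$$
m_k=\min(\lambda_k,H_0\nu),\qquad r_k=\min\big(\lambda_k,(n+1)H_0\nu\big)-m_k .
$$
Let $s_k$ be the point nearest to $\sum_jm_j$ in the interval $[-\sum_{j\le k}r_j,\ \sum_{j\le k}r_j]$, with $s_0=0$. Define
$$
\kappa_k=m_k-s_k+s_{k-1},\qquad\mu=\lambda-\kappa,\qquad\pi=X\mu .
$$
The function $\kappa$ is transversal.

On $U$, the largest entry of $\lambda$ is at least $1/n\ge(n+1)H_0\nu$. Hence $\sum_jr_j\ge nH_0\nu\ge|\sum_jm_j|$, and $\sum_k\kappa_k=0$. Since $|s_k-s_{k-1}|\le r_k$, the vector $\mu$ is a probability vector supported on $T$. By Lemma 3.5, $\pi$ maps $U$ into flat $(l+1)$-cells, and $A_{l+1}\circ\pi=Y\mu$.

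Write
$$
b=z-\pi=X\kappa+\rho,\qquad B_0=N_0-Y\mu=Y\kappa+\varepsilon(g+u),\qquad I=\{k:\theta_k=H\nu\}.
$$

**Lemma 3.6.** There is a meshed map $v:U\to\mathbb R^n$, vanishing where $\nu=0$, with $|v|=o(\varepsilon)$ and $|\partial v|\le o(\varepsilon)|\partial\theta|$, such that $B=B_0+v$ satisfies
$$
\langle y_j-y_k,B\rangle=\langle x_j-x_k,b\rangle\qquad(j,k\in I). \tag{3.7}
$$

*Proof.* Let $E_{jk}=\langle x_j-x_k,b\rangle-\langle y_j-y_k,B_0\rangle$. Consider a point with $\nu>0$, and let $j,k\in I$. By (2.1), (3.2) and (3.3),
$$
\frac{E_{jk}}\varepsilon\to\tfrac12(R_j-R_k)-\tfrac12\sum_i(a_{ji}-a_{ki})\kappa_i .
$$
If $a_{ji}>0$ or $a_{ki}>0$, then $\lambda_i\le\nu$, so $\kappa_i=\lambda_i$. The limit is therefore zero by (R2).

Consider the fixed piecewise affine map $\Psi=(\theta,\rho,u)$ on $U$. The quantities $\nu,\kappa,\gamma_\alpha,b,B_0$ and $I$ depend on $z$ only through $\Psi$. Triangulate the polyhedron $\Psi(U)$ so that $\nu$, $\kappa$ and all $\gamma_\alpha$ are affine on each simplex. Then each $E_{jk}$ is affine on each simplex as well.

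At a vertex with $\nu=0$ we have $b=0$ and $B_0=0$, and we set $v=0$. At a vertex with $\nu>0$ we have $I\subset T$, so $(y_k^0)_{k\in I}$ is affinely independent. The equations $\langle y_j-y_k,v\rangle=E_{jk}$, $j,k\in I$, therefore have a solution $v=o(\varepsilon)$. Interpolate these values affinely.

Each function $H\nu-\theta_k$ is affine and nonnegative on each simplex. If it vanishes at a relative interior point, it vanishes at every vertex of that simplex. Hence (3.7) passes from the vertices to all of $\Psi(U)$. Composing with $\Psi$ finishes the proof, since $|\partial\Psi|\lesssim|\partial\theta|$. ∎

*Proof of Proposition 3.2.* Let $\delta=M_{l+1}-A_{l+1}$ on the flat $(l+1)$-cells. Within such a cell $G$, and for unit directions, (2.1) and (2.4) give
$$
q_{M_{l+1}}\lesssim\varepsilon_{l+1}+\sqrt\varepsilon\,\|\partial\delta\|_{G,l+1}.
$$
Together with the induction hypothesis (3.1), this yields $\|\partial\delta\|_{G,l+1}=o(\sqrt\varepsilon)$. Since $\delta$ vanishes at the data points,
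$$
\|\delta\|_{G,l+1}=o(\sqrt\varepsilon)\quad\text{on }\operatorname{conv}G. \tag{3.8}
$$

Choose a fixed triangulation of $K^\circ$ compatible with the cells, with $U$, and with all the maps above, including $\delta\circ\pi$. Extend the correction $v+\delta\circ\pi$ from $U$ to $K^\circ$ by giving it the value zero at the remaining vertices. Let $M$ be the sum of $N_0$ and this extension. On $U$ we have
$$
M=M_{l+1}\circ\pi+B .
$$
On $K^\circ\cap K_{l+1}$ we have $\pi(z)=z$ and $B=0$. Setting $M=M_{l+1}$ on $K_l\setminus K^\circ$ therefore gives a meshed map on $K_l$ that interpolates the data. We show that we may take $M_l=M$.

**Simplices not contained in $U$.** By (3.8) and (2.4), the vertex values of the correction have norm $o(\sqrt\varepsilon)$. Their inner products with $y_j-y_k$, for $j,k$ in the surrounding $l$-cell, are $o(\varepsilon)$. The correction thus leaves the limit (3.6) unchanged. Since $Q$ is positive definite here,
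$$
q_M(e)\gtrsim\varepsilon|e|^2. \tag{3.9}
$$

**Simplices contained in $U$.** Let $G$ be the support of $\mu$ on the relative interior of the simplex. It is a flat $(l+1)$-cell. Put $q'=q_{M_{l+1}}(\partial_e\pi)\ge0$. Expanding the squares gives
$$
q_M(e)=q'+W(e)-2\langle\partial(\delta\circ\pi),\partial B\rangle, \tag{3.10}
$$
where
$$
W(e)=2\langle X\partial\mu,\partial b\rangle+|\partial b|^2-2\langle Y\partial\mu,\partial B\rangle-|\partial B|^2 .
$$
We have $W=q_{N_0+v}-(|X\partial\mu|^2-|Y\partial\mu|^2)$, and the bracket is $O(\varepsilon_{l+1})|e|^2$. Hence $W/\varepsilon\to Q$.

The set $I$ is constant on the relative interior of the simplex. Suppose $\partial_e\theta=0$. Then $\partial_eb=0$ and $\partial_eB=0$, while $\xi=\partial_e\mu=\partial_e\lambda$ is supported on $I$ and has sum zero. By (3.7), the symmetric bilinear form associated with $W$ satisfies
$$
W(e,e')=\langle X\xi,\partial_{e'}b\rangle-\langle Y\xi,\partial_{e'}B\rangle=0
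$$
for every tangent vector $e'$.

Thus $W$ descends to the quotient by the fixed subspace $\ker\partial\theta$. On this quotient $Q$ is positive definite by (3.6), so $W\gtrsim\varepsilon|\partial\theta|^2$.

Next, $\partial B$ differs from $Y\partial\kappa$ by a vector of norm $O(\sqrt\varepsilon)|\partial\theta|$. The vector $\kappa$ is supported on an $l$-clique containing $G$. By (2.4) and the induction hypothesis, the last term in (3.10) has absolute value at most
$$
O(\sqrt\varepsilon)\,|\partial\theta|\,\|\partial(\delta\circ\pi)\|_{G,l+1}\le o(1)\sqrt{\varepsilon q'}\,|\partial\theta| .
$$
Consequently
$$
q_M(e)\gtrsim q'+\varepsilon|\partial\theta|^2\ge0. \tag{3.11}
$$

**The estimate on flat cells.** Let $l\ge1$, and let $F$ be a flat $l$-cell. Its convex hull lies in $K^\circ$, and there $u=0$ and $Y\lambda=A_l$. So $M-A_l$ is the sum of $\varepsilon g$ and the correction.

Only terms attached to subsets of $F$ contribute to $g$. By lightness and (2.3),
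$$
\|\varepsilon\,\partial g\|_{F,l}^2\le o(\varepsilon)|\partial\theta|^2 .
$$
On $U$, (2.2) gives the same bound for $\partial v$. Also, (2.3) and the induction hypothesis give $\|\partial(\delta\circ\pi)\|_{F,l}^2\le o(1)q'$. Now (3.1) follows from (3.11).

On the other simplices, (2.2), (2.3) and (3.8) give $\|\partial(M-A_l)\|_{F,l}^2\le o(\varepsilon)|e|^2$, and (3.1) follows from (3.9). ∎

### 3.5. Necessity of general position

*Proof that (c) implies (a).* Suppose $P$ is not in general position. Choose a minimal affinely dependent index set $Z$ with $|Z|\le d+1$, and a dependence $\zeta$ with support $Z$. Since $|Z|\ge3$, we may assume that $\zeta_1,\zeta_2>0$ and that the positive entries sum to one. Translate so that
$$
\sum_{\zeta_i>0}\zeta_ix_i=\sum_{\zeta_i<0}|\zeta_i|x_i=0 .
$$

The points indexed by $Z$ span a proper subspace $E$. Those indexed by $Z\setminus\{1,2\}$ span a hyperplane $E_0$ of $E$ that strictly separates $x_1$ from $x_2$. Choose $x_k\notin E$ and a unit vector $v\perp E$ with $\langle v,x_k\rangle>0$. Then choose a sequence of unit vectors $v_s\to v$ with $v_s\perp E_0$ and $t_s:=\langle v_s,x_1\rangle>0$, so that $t_s\to0$.

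The pleat
$$
G_s(z)=z-2\min\big(\langle v_s,z\rangle_+,t_s\big)\,v_s
$$
is nonexpansive and moves points by at most $2t_s$. It fixes $x_i$ for $i\in Z\setminus\{1\}$ and reflects $x_1$ across $v_s^\perp$.

Suppose (c) holds, and let $N_s$ be a nonexpansive extension of $G_s|_P$ in the given space. For a convex combination $z=\sum_i\lambda_ix_i$,
$$
|N_s(z)-z|^2=\sum_i\lambda_i\big(|N_s(z)-x_i|^2-|z-x_i|^2\big).
$$
Applied to the indices with $\zeta_i<0$, this shows that $N_s(0)=0$. It also shows that $N_s\to\mathrm{Id}$ uniformly on $\Omega$. The $N_s$ lie in a finite-dimensional space of Lipschitz maps, so $\operatorname{Lip}(N_s-\mathrm{Id})\to0$.

Average the inequalities $|N_s(z)-G_s(x_i)|^2\le|z-x_i|^2$ with the weights $\zeta_i>0$. Since $|G_s(x_i)|=|x_i|$ on $Z$, we get
$$
|N_s(z)|^2+4\zeta_1t_s\langle N_s(z),v_s\rangle\le|z|^2 .
$$
Put $z=rx_k$, divide by $r$, and let $r\downarrow0$. This yields
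$$
\langle x_k,v_s\rangle\le\operatorname{Lip}(N_s-\mathrm{Id})\,|x_k|.
$$
Letting $s\to\infty$ contradicts $\langle x_k,v\rangle>0$. ∎

## 4. Consequences for learning

**Corollary 4.1.** If $P$ is in general position, there is a triangulation, depending only on $P$, with the following property. For all labels $\bar y_1,\dots,\bar y_n\in\mathbb R^d$, problems (PAP) and (DP) have the same minimum, and every solution of (PAP) solves (DP).

If $P$ is not in general position, then for every triangulation there are labels for which (DP) has minimum zero and (PAP) has a positive minimum.

*Proof.* Take an exact triangulation. Given $N\in\mathcal N$, extend $N|_P$ on this triangulation and compose with the projection onto $\Omega$. The result is feasible for (PAP) and has the same loss as $N$.

For the converse, Theorem 3.1 provides nonexpansive data with no extension on the given triangulation. Use these data as labels. Then (DP) has minimum zero by Kirszbraun's theorem, while the minimum in (PAP) is attained and is not zero. ∎

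The same mesh works for every loss that depends only on the values at the inputs. If $n>d$ inputs are drawn independently from a law that gives no mass to hyperplanes, as assumed in [4], they are almost surely in general position.

Exact meshes can be much larger than a Delaunay triangulation of the inputs.

**Proposition 4.2.** Let $d\ge2$ and $n=sd^2$ for a positive integer $s$. There is a set of $n$ points in general position for which every exact triangulation has at least $s^{d^2}$ vertices.

*Proof.* Consider a hyperplane through $d$ data points with data on both sides, and fold $\mathbb R^d$ along it. Every nonexpansive extension of the folded data agrees with the fold on the convex hull of the data in each closed half-space. Hence the simplex spanned by the $d$ points lies in the $(d-1)$-skeleton of any exact triangulation. The same is plainly true if the hyperplane supports $\Omega$.

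In each coordinate hyperplane choose a $(d-1)$-simplex with the origin in its relative interior. Replace each of the $d^2$ vertices by a small generic cluster of $s$ points. Each choice of one point per cluster gives $d$ simplices that cross transversally at a point near the origin. Such a point must be a vertex of the triangulation. After small generic translations of the $d$ groups of clusters, these $s^{d^2}$ crossing points are distinct. ∎

## 5. Conclusions

For inputs in general position, empirical risk minimization over all firmly nonexpansive operators is equivalent to a finite convex program on a mesh that can be chosen before the labels are seen. For inputs that span $\mathbb R^d$ but are not in general position, no finite-dimensional linear model achieves this.

The size of the smallest exact mesh remains open. Our proof gives no upper bound, and Proposition 4.2 shows that order $n^4$ vertices can be necessary in the plane. It would be useful to know whether, for fixed $d$, there is a bound polynomial in $n$ and in the inverse distance of the normalized inputs from a degenerate configuration.
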